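# Hybrid MARS-M: When Variance Reduction Runs Beside Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** MARS-M adds a variance-reducing gradient correction to Muon, which improves the convergence rate from $\mathcal O(T^{-1/4})$ to $\tilde{\mathcal O}(T^{-1/3})$ when it controls every parameter. In language-model training it controls only the weight matrices, while AdamW moves the other parameters without a correction. We determine which pairs of rates this hybrid can attain. If Adam has a constant step size and a fixed momentum $\beta_1$, the worst-case gradient norms of the two blocks have product $\Omega(T^{-1/2})$. The rate $T^{-1/3}$ for the matrices then slows the other block to $T^{-1/6}$. This holds for every rule that updates the matrices from the gradients MARS-M receives. If the correction looks back $k$ steps, the optimal product is $\Theta(T^{-1/2}w^{-1/4})$, where $w=\max\{k,1/(1-\beta_1)\}\lesssim T^{1/3}$. MARS-M with correction scale $\gamma=1/k$ attains it. In particular, either $1-\beta_1\asymp T^{-1/3}$ or $k\asymp T^{1/3}$ gives the rates $T^{-1/3}$ and $T^{-1/4}$ simultaneously.

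## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum. It is intended for hidden layers, so embeddings, output heads and normalization gains are usually left to AdamW (Loshchilov and Hutter, 2019). Moonlight (J. Liu et al., 2025) makes the two optimizers easier to combine by matching the sizes of their updates.

Variance reduction addresses gradient noise. STORM (Cutkosky and Orabona, 2019) evaluates each sample at two consecutive iterates and uses the difference to keep the momentum current. MARS (Yuan et al., 2025) multiplies this difference by a coefficient $\gamma$. Liu, Yuan and Gu (2025) combine MARS with Moonlight and give a rate of $\tilde{\mathcal O}(T^{-1/3})$ for the resulting optimizer, MARS-M.

Their theorem lets MARS-M control all variables, whereas their language-model experiments run it beside AdamW. The distinction matters because the noise in the correction is proportional to the distance between the two evaluation points. MARS-M keeps its own steps at length $T^{-2/3}$. Adam, tuned for its usual rate, takes steps of length $T^{-1/2}$, and these enter the same correction. This leads us to ask:

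> *Does MARS-M keep its faster rate on the matrices while Adam trains the rest of the model?*

With a fixed Adam momentum it does so only at the expense of the other parameters, and either of two small changes removes the conflict. We call the optimizer of the other parameters the *companion*. Our contributions are the following.

- We analyze the coupled iteration. We allow the correction to look back $k$ steps with scale $\gamma=1/k$, which still costs two gradients per sample (Theorem 4.4).
- We prove a matching lower bound for every optimizer that sees only the matrix gradients. It covers all schedules, clipping rules, weight decay and Newton–Schulz approximations on the matrix side (Theorem 4.6).
- We obtain the region of attainable rate pairs (Corollary 4.7). It separates exact MARS-M, which can reach $(T^{-1/3},T^{-1/4})$, from Muon and approximated MARS-M, which cannot.

| Correction and companion momentum | Matrix block | Other block |
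|---|---|---|
| $k=1$, fixed $\beta_1$, tuned for the other block | $T^{-1/4}$ | $T^{-1/4}$ |
| $k=1$, fixed $\beta_1$, tuned for the matrices | $T^{-1/3}$ | $T^{-1/6}$ |
| $k=1$, $1-\beta_1\asymp T^{-1/3}$ | $T^{-1/3}$ | $T^{-1/4}$ |
| $k\asymp T^{1/3}$, $\gamma=1/k$, fixed $\beta_1$ | $T^{-1/3}$ | $T^{-1/4}$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Squares, roots and quotients of vectors are taken entrywise. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Related Work

**Variance reduction for Muon.** Muon converges at rate $\mathcal O(T^{-1/4})$ (Shen et al., 2025). Variance-reduced versions with exponent $1/3$ appear in Liu, Yuan and Gu (2025), Chang et al. (2025) and Qian et al. (2025). This exponent is optimal under mean-squared smoothness (Arjevani et al., 2023). Shulgin et al. (2026) explain through a similarity condition when scaling the correction helps, and Chayti and Jaggi (2026) evaluate the correction at a random subset of steps. In these analyses the correction acts on all coordinates. Crawshaw et al. (2025) describe Muon together with Adam as steepest descent in a product norm. We know of no earlier analysis of a corrected matrix block coupled to an uncorrected one.

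**Techniques.** Corrections against an older iterate go back to SVRG (Johnson and Zhang, 2013). Dahan and Levy (2025) showed, for convex problems, that slowly moving query points make STORM more accurate, and the companion's momentum plays a similar role here. Our auxiliary sequence and our total-variation bound for Adam's preconditioner follow Chen et al. (2019). The lower bound uses the integration by parts behind Bayesian Cramér–Rao inequalities (Bobrovsky and Zakai, 1975; Gill and Levit, 1995).

## 3 Preliminaries

We minimize
$$F(\mathbf W)=\mathbb E[f(\mathbf W,\xi)],\qquad \mathbf W=(\mathbf X,\mathbf y)\in\mathbb R^{m\times n}\times\mathbb R^p,\quad m\ge n,$$
using independent samples $\xi_1,\dots,\xi_T$. The two blocks are assessed separately:
$$e_X=\frac1{T\sqrt n}\sum_{t=1}^T\mathbb E\|\nabla_XF(\mathbf W_t)\|_*,\qquad e_y=\frac1T\sum_{t=1}^T\mathbb E\|\nabla_yF(\mathbf W_t)\|.$$

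### 3.1 MARS-M

When $\mathbf X$ is the only variable, MARS-M forms
$$\mathbf C_t=\nabla f(\mathbf X_t,\xi_t)+\gamma_t\frac{\beta}{1-\beta}\big(\nabla f(\mathbf X_t,\xi_t)-\nabla f(\mathbf X_{t-1},\xi_t)\big).$$
It clips $\mathbf C_t$, averages it into a momentum $\mathbf M_t$, and steps along an approximation of the polar factor $\mathbf O_t$ of $\mathbf M_t$. The exact factor satisfies $\|\mathbf O_t\|_{\rm op}\le1$ and $\langle\mathbf M_t,\mathbf O_t\rangle=\|\mathbf M_t\|_*$. *Approximated* MARS-M uses the stored gradient $\nabla f(\mathbf X_{t-1},\xi_{t-1})$ in the correction, so it evaluates each sample once.

### 3.2 Adam

Let $\mathbf g_t=\nabla_yf(\mathbf W_t,\xi_t)$ and $\mathbf m_0=\mathbf v_0=0$. For $\beta_1,\beta_2\in[0,1)$, $h>0$ and $\epsilon\in(0,\infty]$, the companion is
$$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathbf g_t,\qquad \mathbf v_t=(1-b_t)\mathbf v_{t-1}+b_t\mathbf g_t^2,\qquad \mathbf y_{t+1}=\mathbf y_t-\frac{h\,\mathbf m_t}{1+\sqrt{\mathbf v_t}/\epsilon},\tag{3.1}$$
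where
$$b_t=\frac{1-\beta_2}{1-\beta_2^t}\le1-\beta_2+\frac1t.$$
For finite $\epsilon$ this is Adam (Kingma and Ba, 2015) with learning rate $h\epsilon$. As in Défossez et al. (2022), only the second moment is bias-corrected. For $\epsilon=\infty$ it is momentum SGD. Note that $\mathbf v_t$ is an average of $\mathbf g_1^2,\dots,\mathbf g_t^2$ whose weights $\omega_{t,j}$ are at most $b_t$.

## 4 Method

We first state the hybrid algorithm and its guarantee, and then show that the guarantee cannot be improved.

### 4.1 Hybrid MARS-M

**Algorithm 1** (Hybrid MARS-M with lag $k$)

1. **Input:** $\mathbf W_1$, an integer $k\ge1$, $\beta$, $\eta$, and the parameters of (3.1).
2. Set $\mathbf M_0=0$, and $\mathbf W_t=\mathbf W_1$ for $t\le0$.
3. For $t=1,\dots,T$, draw $\xi_t$ and compute:
   - $\mathbf C_t=\nabla_Xf(\mathbf W_t,\xi_t)+\dfrac1k\cdot\dfrac\beta{1-\beta}\big(\nabla_Xf(\mathbf W_t,\xi_t)-\nabla_Xf(\mathbf W_{t-k},\xi_t)\big)$;
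   - $\mathbf M_t=\beta\mathbf M_{t-1}+(1-\beta)\mathbf C_t$;
   - $\mathbf X_{t+1}=\mathbf X_t-\eta\mathbf O_t$, with $\mathbf O_t$ the polar factor of $\mathbf M_t$;
   - $\mathbf y_{t+1}$ by (3.1).

For $k=1$ the matrix update is exact MARS-M with $\gamma=1$. We omit clipping, weight decay and Newton–Schulz error, as the proof of Liu, Yuan and Gu (2025) does. The lag and the companion's momentum enter our bounds only through the *window*
$$w=\max\Big\{k,\frac1{1-\beta_1}\Big\}.$$

A heuristic explains why. Noise moves $\mathbf y$ by about $kh\sigma/\sqrt w$ in $k$ steps, so the scaled correction carries noise $Lh\sigma/\sqrt w$. With $\theta=1-\beta$, the momentum error is then about $\sigma\sqrt\theta+Lh\sigma/\sqrt{w\theta}$. This is smallest at $\theta=Lh/\sqrt w$.

### 4.2 Convergence Analysis

The first two assumptions are those of Liu, Yuan and Gu (2025), applied to the joint variable. The third is needed only when $\epsilon<\infty$.

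**Assumption 4.1 (Bounded Variance).** $\mathbb E\nabla f(\mathbf W,\xi)=\nabla F(\mathbf W)$ and $\mathbb E\|\nabla f(\mathbf W,\xi)-\nabla F(\mathbf W)\|^2\le\sigma^2$ for all $\mathbf W$.

**Assumption 4.2 ($L$-Smoothness).** Every $\nabla f(\cdot,\xi)$ is $L$-Lipschitz.

**Assumption 4.3 (Bounded Companion Gradients).** $\|\nabla_yf(\mathbf W,\xi)\|_\infty\le B$ for all $\mathbf W,\xi$.

Fix $\Delta\ge\max\{F(\mathbf W_1)-\inf F,\ \sigma^2/L\}$ and put
$$q=\frac{L\Delta}{\sigma^2T}\ge\frac1T,\qquad \kappa=1+\frac B\epsilon,\qquad \Lambda=3+2\log T+2T^{1/8},$$
with $\kappa=1$ if $\epsilon=\infty$. We require
$$4\kappa q^{1/6}\le1\quad\text{and, if }\epsilon<\infty,\quad 1-\beta_2\le T^{-7/8},\quad pB\Lambda\le\sigma T^{1/6},\quad pB^2\Lambda q^{1/6}\le L\Delta.\tag{4.1}$$
Apart from the choice of $\beta_2$, these conditions hold for all large $T$. Some condition on $\beta_2$ is expected, since Adam with fixed $\beta_2$ can fail to converge (Reddi et al., 2018).

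**Theorem 4.4.** Suppose the assumptions above and (4.1) hold, $w\le q^{-1/3}$, and $q^{2/3}\sqrt w\le Lh\le q^{1/2}$. Run Algorithm 1 with
$$1-\beta=\theta:=\frac{Lh}{\sqrt w},\qquad \eta=\frac{\Delta}{T\sigma\sqrt{n\theta}}.$$
Then
$$e_X\le200\,\sigma\sqrt{Lh}\;w^{-1/4},\qquad e_y\le30\sqrt{\frac{\kappa\Delta}{hT}}.$$

The proof is in Appendix A. The product of the two bounds does not depend on $h$. At $w\asymp q^{-1/3}$ and $Lh=q^{1/2}$ they become
$$e_X\le C\Big(\frac{L\Delta\sigma}T\Big)^{1/3},\qquad e_y\le C\sqrt\kappa\Big(\frac{L\Delta\sigma^2}T\Big)^{1/4},$$
which are the usual rates of the two optimizers run alone. For $k=1$ this tuning is the rule $1-\beta_1=\sqrt{1-\beta}$, and it has no extra cost. The alternative leaves $\beta_1$ fixed and takes $\gamma=1/k\asymp\sqrt{1-\beta}$, at the price of storing $k$ iterates.

### 4.3 Lower Bound

**Definition 4.5.** A *block optimizer with lag $k$* chooses $\mathbf X_t$ and a second point $\mathbf X_t'$ as measurable functions of a private seed and its earlier observations. It then observes
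$$\nabla_Xf(\mathbf X_t,\mathbf y_t,\xi_t)\quad\text{and}\quad\nabla_Xf(\mathbf X_t',\mathbf y_{t-k},\xi_t),$$
while $\mathbf y$ follows (3.1). It is a *one-gradient* optimizer if it observes only the first of these.

The optimizer may know $f$, the law of $\xi$, the initial point and all hyperparameters. With $k=1$ the definition includes MARS-M for arbitrary $\gamma_t,\beta_t,\eta_t$, with or without clipping, Newton–Schulz steps and weight decay. Muon and approximated MARS-M are one-gradient optimizers.

Let $\mathcal P$ be the class of problems with $m=n=1$, $p=4$ and initial gap at most $\Delta$ that satisfy Assumptions 4.1–4.3 with $B=\sigma$. We continue to assume $\Delta\ge\sigma^2/L$.

**Theorem 4.6.** Let $k(1-\beta_2)\le1/10$, and let $h,\epsilon,\beta_1$ be arbitrary. Put
$$\bar h=\frac h{1+\sigma/(3\epsilon)},\qquad\lambda=\min\{L\bar h,1/w\}.$$
There are three problems in $\mathcal P$ on which every block optimizer with lag $k$ satisfies, respectively:

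- (a) If $\lambda T\ge10^3\sqrt w$, then $e_X\ge c\,\sigma\sqrt\lambda\,w^{-1/4}$. For a one-gradient optimizer, $e_X\ge c\,\sigma\sqrt\lambda$.
- (b) If $\lambda T\ge10^3\sqrt w$, then $e_y\ge c\,\sigma\sqrt\lambda$.
- (c) If $L\bar h\le1$, then $e_y\ge c\min\{\sigma,\sqrt{\Delta/(\bar hT)}\}$.

The proof is in Appendix B. For $k=1$ the hypothesis is just $\beta_2\ge0.9$, and $c$ does not depend on $\epsilon$. The theorem therefore covers the usual settings of Adam.

Arjevani et al. (2023) show that errors below order $\sigma q^{1/3}$ are impossible under mean-squared smoothness even without a companion. We therefore consider matrix targets at or above that level.

**Corollary 4.7.** Let $T\ge10^6$, $w\le q^{-1/3}$ and $\delta_X\ge q^{1/3}$.

(i) Let $k(1-\beta_2)\le1/10$. Suppose some block optimizer with lag $k$ and some choice of $h,\epsilon$ guarantee $e_X\le\sigma\delta_X$ and $e_y\le\sigma\delta_y$ throughout $\mathcal P$. Then
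$$\delta_y\ge c\,q^{1/4}\qquad\text{and}\qquad\delta_X\delta_y\ge c\,q^{1/2}w^{-1/4}.\tag{4.2}$$
For one-gradient optimizers this holds without the factor $w^{-1/4}$.

(ii) Conversely, suppose (4.2) holds with $c=1$. Under the assumptions of Section 4.2, including (4.1), Algorithm 1 can be tuned so that $e_X\le200\,\sigma\delta_X$ and $e_y\le30\sqrt\kappa\,\sigma\delta_y$.

The proof is in Appendix C.

## 5 Conclusion

When MARS-M shares a model with Adam, its accuracy is limited by Adam's random motion. One window, set by the lag of the correction or by Adam's momentum, determines the trade-off between the two blocks. A window of order $T^{1/3}$ is necessary and sufficient for both blocks to keep their usual rates.

These are worst-case results, and we report no experiments. They concern a companion with a constant step size and no weight decay. The lower bound does not cover matrix optimizers that read $\mathbf y$ directly, or methods that correct both blocks.

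## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N. and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- Bobrovsky, B. and Zakai, M. (1975). A lower bound on the estimation error for Markov processes. *IEEE Transactions on Automatic Control*.
- Chang, D. et al. (2025). On the convergence of Muon and beyond. arXiv:2509.15816.
- Chayti, E. M. and Jaggi, M. (2026). Randomized momentum transport with cheap predictors. arXiv:2610.13789.
- Chen, X., Liu, S., Sun, R. and Hong, M. (2019). On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*.
- Crawshaw, M., Modi, C., Liu, M. and Gower, R. (2025). An exploration of non-Euclidean gradient descent: Muon and its many variants. Preprint.
- Cutkosky, A. and Orabona, F. (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
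- Dahan, T. and Levy, K. (2025). Do stochastic, feel noiseless: Stable stochastic optimization via a double momentum mechanism. *ICLR*.
- Défossez, A., Bottou, L., Bach, F. and Usunier, N. (2022). A simple convergence proof of Adam and Adagrad. *TMLR*.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Jordan, K. et al. (2024). Muon: An optimizer for hidden layers in neural networks.
- Kingma, D. and Ba, J. (2015). Adam: A method for stochastic optimization. *ICLR*.
- Liu, J. et al. (2025). Muon is scalable for LLM training. arXiv:2502.16982.
- Liu, Y., Yuan, A. and Gu, Q. (2025). MARS-M: When variance reduction meets matrices. arXiv:2510.21800.
- Loshchilov, I. and Hutter, F. (2019). Decoupled weight decay regularization. *ICLR*.
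- Qian, X. et al. (2025). Muon is provably faster with momentum variance reduction. Preprint.
- Reddi, S., Kale, S. and Kumar, S. (2018). On the convergence of Adam and beyond. *ICLR*.
- Shen, W. et al. (2025). On the convergence analysis of Muon. arXiv:2505.23737.
- Shulgin, E. et al. (2026). Understanding MARS: When scaling momentum provably helps. *ICML*.
- Yuan, H., Liu, Y., Wu, S., Zhou, X. and Gu, Q. (2025). MARS: Unleashing the power of variance reduction for training large models. *ICML*.

## A Proof of Theorem 4.4

Write $a=1-\beta_1$, $\rho=\eta\sqrt n$ and $Q=\Delta/T$. The hypotheses give
$$q\le\theta^{3/2},\quad w\sqrt\theta\le1,\quad Lhw\le q^{1/6}\le\frac1{4\kappa},\quad \rho\sigma\sqrt\theta=Q,\quad L\rho\le\sigma\theta,\quad Lh^2\sigma^2\le Q.\tag{A.1}$$

For a random sequence, let $\|\mathbf a_t\|_T=(\frac1T\sum_{t=1}^T\mathbb E\|\mathbf a_t\|^2)^{1/2}$. If $\mathbf a_t=0$ for $t\le0$, then
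$$\Big\|\sum_{j\ge0}c_j\mathbf a_{t-j}\Big\|_T\le\Big(\sum_j|c_j|\Big)\|\mathbf a_t\|_T.\tag{A.2}$$
For martingale differences, $\sum_j|c_j|$ may be replaced by $(\sum_jc_j^2)^{1/2}$.

Put $\mathbf G_t=\nabla_XF(\mathbf W_t)$, $\bar{\mathbf g}_t=\nabla_yF(\mathbf W_t)$ and
$$Y=\|\bar{\mathbf g}_t\|_T,\qquad V=\frac\sigma{\sqrt w}+Y,\qquad\bar Y=\frac{\sqrt w\,Y}\sigma.$$
Then $LhV=\sigma\theta(1+\bar Y)$. All these quantities are finite, since the gradients grow at most linearly and the noise has finite variance.

Let $\mathbf D_t=\operatorname{diag}(1/(1+\sqrt{\mathbf v_t}/\epsilon))$, so that $\kappa^{-1}\mathbf I\preceq\mathbf D_t\preceq\mathbf I$. Define
$$\mathbf z_t=\mathbf y_t-\frac{h\beta_1}a\mathbf D_{t-1}\mathbf m_{t-1},\qquad\mathbf r_t=\frac ha(\mathbf D_t-\mathbf D_{t-1})\mathbf m_t,$$
with $\mathbf z_t=\mathbf y_1$ for $t\le1$. If $\epsilon=\infty$, then $\mathbf r_t=0$ and the terms involving $B$ below are omitted.

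**Lemma A.1.** We have $\mathbf z_{t+1}=\mathbf z_t-h\mathbf D_{t-1}\mathbf g_t-\mathbf r_t$ and
$$\sum_{t=1}^T\|\mathbf r_t\|_1\le\min\{h\sigma\sqrt T,\ \Delta/B\}.$$

*Proof.* The identity follows from $\mathbf z_{t+1}=\mathbf y_t-\frac ha\mathbf D_t\mathbf m_t$ and $\beta_1\mathbf m_{t-1}=\mathbf m_t-a\mathbf g_t$.

Since $\sqrt{\mathbf v_t}\ge(1-b_t)\sqrt{\mathbf v_{t-1}}$, each diagonal entry of $\mathbf D_t$ increases by at most $b_t$ at step $t$. It stays in $[0,1]$, so its total variation is at most $1+2\sum_tb_t\le\Lambda$. Hence $\sum_t\|\mathbf r_t\|_1\le hwpB\Lambda$. Now use (4.1), together with $w\le T^{1/3}$ and $Lhw\le q^{1/6}$. ∎

**Lemma A.2.** We have $\|\mathbf z_t-\mathbf y_t\|_T\le whV$. For $0\le j\le k$,
$$\|\mathbf W_t-\mathbf W_{t-j}\|_T\le k(\rho+4hV).$$

*Proof.* Split $\mathbf g_t$ into $\bar{\mathbf g}_t$ and a martingale difference. Then (A.2) gives $\|\mathbf m_t\|_T\le Y+\sigma\sqrt a$. Therefore $\|\mathbf z_t-\mathbf y_t\|_T\le h(Y/a+\sigma/\sqrt a)\le whV$.

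The matrix moves by at most $k\rho$ in $j$ steps. If $w=1/a$, then $\|\mathbf y_t-\mathbf y_{t-j}\|_T\le kh\|\mathbf m_t\|_T\le khV$.

Otherwise $w=k$. Let $R_t=\sum_{i=1}^j\|\mathbf r_{t-i}\|$. Lemma A.1 gives $R_t\le h\sigma\sqrt T$ and $\sum_tR_t\le kh\sigma\sqrt T$, so $\|R_t\|_T\le h\sigma\sqrt k$. The sequence $\mathbf D_{t-1}(\mathbf g_t-\bar{\mathbf g}_t)$ is a martingale difference. Thus
$$\|\mathbf z_t-\mathbf z_{t-j}\|_T\le khY+2h\sigma\sqrt k\le2khV.$$
Passing from $\mathbf z$ to $\mathbf y$ at both endpoints adds at most $2khV$. ∎

**Lemma A.3.** $\displaystyle\mathcal E:=\frac1T\sum_{t=1}^T\mathbb E\|\mathbf M_t-\mathbf G_t\|\le\sigma\sqrt\theta\,(18+12\bar Y)$.

*Proof.* Let $\mathbf A_t=\frac1k\sum_{j=0}^{k-1}\mathbf G_{t-j}$, so that $\mathbf A_t-\mathbf A_{t-1}=(\mathbf G_t-\mathbf G_{t-k})/k$ and $\mathbf A_0=\mathbf G_1$. Define the martingale differences
$$\mathbf N_t=\nabla_Xf(\mathbf W_t,\xi_t)-\mathbf G_t,\qquad\mathbf N_t'=\mathbf N_t-\big(\nabla_Xf(\mathbf W_{t-k},\xi_t)-\mathbf G_{t-k}\big).$$
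The momentum update becomes
$$\mathbf M_t-\mathbf A_t=\beta(\mathbf M_{t-1}-\mathbf A_{t-1})+\theta(\mathbf G_t-\mathbf A_t)+\theta\mathbf N_t+\tfrac\beta k\mathbf N_t'.$$
Unrolling it gives
$$\mathbf M_t-\mathbf G_t=-\beta^t\mathbf G_1+(\mathbf A_t-\mathbf G_t)+\sum_{s=1}^t\beta^{t-s}\Big[\theta(\mathbf G_s-\mathbf A_s)+\theta\mathbf N_s+\tfrac\beta k\mathbf N_s'\Big].$$
By Lemma A.2, both $\|\mathbf A_t-\mathbf G_t\|_T$ and $\|\mathbf N_t'\|_T$ are at most $Lk(\rho+4hV)$. Smoothness gives $\|\mathbf G_1\|\le\sqrt{2L\Delta}$. Applying (A.2),
$$\mathcal E\le\frac{\sqrt{2L\Delta}}{\theta T}+\sigma\sqrt\theta+\Big(2k+\frac1{\sqrt\theta}\Big)L(\rho+4hV).$$
The first term is at most $\sqrt2\,\sigma\sqrt\theta$, because $\theta^{3/2}\ge q$ and $L\Delta\ge\sigma^2$. By (A.1) we have $k\le1/\sqrt\theta$, so the last term is at most $\sigma\sqrt\theta(15+12\bar Y)$. ∎

*Proof of Theorem 4.4.* Let $\mathbf Z_t=(\mathbf X_t,\mathbf z_t)$ and $\ell_t=L\|\mathbf z_t-\mathbf y_t\|$. Then $\|\nabla F(\mathbf Z_t)-\nabla F(\mathbf W_t)\|\le\ell_t$. The properties of $\mathbf O_t$ and $\mathbf D_{t-1}$ give
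$$\langle\nabla_XF(\mathbf Z_t),\mathbf O_t\rangle\ge\|\mathbf G_t\|_*-\sqrt n\,\big(2\|\mathbf M_t-\mathbf G_t\|+\ell_t\big),$$
$$\langle\nabla_yF(\mathbf Z_t),\mathbf D_{t-1}\bar{\mathbf g}_t\rangle\ge\tfrac1\kappa\|\bar{\mathbf g}_t\|^2-\ell_t\|\bar{\mathbf g}_t\|\ge\tfrac3{4\kappa}\|\bar{\mathbf g}_t\|^2-\kappa\ell_t^2.$$
By Lemma A.1, smoothness and Assumption 4.3,
$$F(\mathbf Z_{t+1})\le F(\mathbf Z_t)-\eta\langle\nabla_XF(\mathbf Z_t),\mathbf O_t\rangle-h\langle\nabla_yF(\mathbf Z_t),\mathbf D_{t-1}\mathbf g_t\rangle+\tfrac L2\big(\rho^2+h^2\|\mathbf g_t\|^2\big)+B\|\mathbf r_t\|_1.$$
Both $\mathbf Z_t$ and $\mathbf D_{t-1}$ are determined before $\xi_t$ is drawn. Take expectations, average over $t$, and use $Lh\le1/(4\kappa)$:
$$\rho e_X+\frac{5h}{8\kappa}Y^2\le2Q+\rho\big(2\mathcal E+\|\ell_t\|_T\big)+\kappa h\|\ell_t\|_T^2+\frac L2(\rho^2+h^2\sigma^2).\tag{A.3}$$

By (A.1), the last term is at most $Q$. Lemma A.2 gives $\|\ell_t\|_T\le LhwV\le\sigma\sqrt\theta(1+\bar Y)$. With Lemma A.3, the second term is therefore at most $Q(37+25\bar Y)$. The third term satisfies
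$$\kappa h\|\ell_t\|_T^2\le2\kappa(Lhw)\,Lh^2\sigma^2+2\kappa(Lhw)^2hY^2\le\frac Q2+\frac h{8\kappa}Y^2.$$

Set $U=Y\sqrt{h/(\kappa Q)}$. Then $\bar Y^2=U^2\kappa qw/(Lh)\le U^2\kappa q^{1/6}\le U^2/4$. Dividing (A.3) by $Q$ yields
$$\frac{e_X}{\sigma\sqrt\theta}+\frac{U^2}2\le40.5+12.5\,U\le197+\frac{U^2}4.$$
Hence $e_X\le200\sigma\sqrt\theta$ and $U\le30$. Since $e_y\le Y$, the theorem follows. ∎

## B Proof of Theorem 4.6

In the main example the matrix must follow one companion coordinate. The other three coordinates do not affect $F$, but their motion makes the correction noisy.

**The problem.** Write $\mathbf X=x\in\mathbb R$ and $\mathbf y=(y,u_1,u_2,u_3)$, and set $u_0=0$. Let $\psi(z)\propto(1-z^2)_+^{3/2}$, the density of one coordinate of a uniform point in the unit ball of $\mathbb R^4$. A sample has the following independent parts:

- uniform signs $\mathbf R=(R_0,\dots,R_3)$;
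- variables $\nu$ and $\boldsymbol\zeta=(\zeta_0,\dots,\zeta_3)$, each with density $\psi$;
- a uniform point $(A_i,A_i')_{i=0}^3$ in the unit ball of $\mathbb R^8$.

With $Z_i(z)=A_i\sin z+A_i'\cos z$ and $c_0=1/40$, define
$$\hat f(x,\mathbf y,\xi)=\langle\mathbf R,\mathbf y\rangle+c_0\Big[\sin^2(x-y)+\nu x+\langle\boldsymbol\zeta,\mathbf y\rangle+\sum_{i=0}^3Z_i(x-y+u_i)\Big].$$
Its mean is $c_0\sin^2(x-y)$. Each entry of $\nabla_{\mathbf y}\hat f$ is within $4c_0=0.1$ of the corresponding sign. The gradient noise has norm at most $3$, and the Hessian has norm at most $10c_0<1$.

Let $\sigma_0=\sigma/3$ and $L_0=\lambda/\bar h\le L$. The first problem is
$$f(\mathbf W,\xi)=\frac{\sigma_0^2}{L_0}\,\hat f\Big(\frac{L_0\mathbf W}{\sigma_0},\xi\Big),\qquad\mathbf W_1=0.$$
It belongs to $\mathcal P$. We work in the variables of $\hat f$.

**The companion.** In these variables, a coordinate with gradients $g_s$ and moments $m_s,v_s$ moves at time $s$ by $-\lambda\Theta_sm_s$, where
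$$\Theta_s=\frac{1+\iota}{1+\iota\sqrt{v_s}},\qquad\iota=\frac{\sigma_0}\epsilon.$$
We have $|m_s|\le1.1$ and $\sqrt{v_s}\in[0.9,1.1]$. The factor $\Theta_s$ lies between $1$ and $1/\sqrt{v_s}$, and hence in $[0.9,1.12]$.

Regard these quantities as functions of that coordinate's gradient sequence. For a time interval $J$ starting at $s_0$, let $\partial=\sum_{j\in J}\partial/\partial g_j$. For $s\in J$,
$$\partial m_s=1-\beta_1^{s-s_0+1},\qquad\partial\log\Theta_s=-\tilde m_sN(v_s),\tag{B.1}$$
where
$$\tilde m_s=\sum_{j\in J,\,j\le s}\omega_{s,j}g_j,\qquad N(v)=\frac\iota{\sqrt v+\iota v}.$$
Here $|\tilde m_s|\le1.1$, $0\le N(v)\le1/v$ and $|N'(v)|\le1/v^2$. The hypothesis on $\beta_2$ gives
$$kb_s\le0.11\qquad\text{for }s\ge100w.\tag{B.2}$$

**The observations.** Put $\phi_s=x_s-y_s$ and $\phi_s'=x_s'-y_{s-k}$. Using the sample at time $s$, define
$$P_{s,i}=Z_i'(\phi_s+u_{s,i}),\qquad P_{s,i}'=Z_i''(\phi_s+u_{s,i}).$$
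The vector $(\mathbf P_s,\mathbf P_s')$ is the image of $(A_i,A_i')_i$ under an orthogonal map determined by the past. So the *rotated samples* $(\mathbf R_s,\nu_s,\boldsymbol\zeta_s,\mathbf P_s,\mathbf P_s')$ are i.i.d., with the law of the original samples. All conditioning below refers to them.

Let
$$\delta_{s,i}=\phi_s'-\phi_s+u_{s-k,i}-u_{s,i},\qquad S_s^2=\sum_{i=0}^3\sin^2\delta_{s,i},\qquad\varrho_s^2=1-\|\mathbf P_s\|^2.$$
Write $g_s$ for the gradient of the coordinate $y$, $o_s$ for the optimizer's first observation, and $o_s+d_s$ for its second. The identity $Z_i'(z+\delta)=Z_i'(z)\cos\delta+Z_i''(z)\sin\delta$ gives, when $S_s>0$,
$$\begin{aligned}
g_s&=R_{s,0}-c_0\Big(\sin2\phi_s+\sum_iP_{s,i}\Big)+c_0\zeta_{s,0},\\
o_s&=c_0\Big(\sin2\phi_s+\sum_iP_{s,i}\Big)+c_0\nu_s,\\
d_s&=c_0\Big(\sin2\phi_s'-\sin2\phi_s+\sum_iP_{s,i}(\cos\delta_{s,i}-1)\Big)+c_0\varrho_sS_s\chi_s,
\end{aligned}\tag{B.3}$$
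where $\chi_s=\sum_iP_{s,i}'\sin\delta_{s,i}/(\varrho_sS_s)$. The vector $\mathbf P_s'/\varrho_s$ is uniform in the unit ball of $\mathbb R^4$ and independent of all other rotated variables. Hence $\chi_s$ has conditional density $\psi$.

For $i\ge1$, the gradient of $u_i$ is $R_{s,i}+c_0(\zeta_{s,i}+P_{s,i})$. These variables alone determine the path of $\mathbf u=(u_1,u_2,u_3)$.

We need four lemmas.

**Lemma B.1.** Let $\mathsf p\ge0$ be a compactly supported $C^1$ function of $(g_j)_{j\in J}$, and let $\Psi$ be $C^1$ near its support. For $r>0$,
$$\Big|\int\mathbf 1\{|\Psi|<r\}\,(\partial\Psi)\,\mathsf p\Big|\le r\int|\partial\log\mathsf p|\,\mathsf p.$$

*Proof.* The truncation of $\Psi$ to $[-r,r]$ is Lipschitz, with derivative $\mathbf 1\{|\Psi|<r\}\partial\Psi$ almost everywhere. Integrate by parts, and note that $\partial\mathsf p=0$ wherever $\mathsf p=0$. ∎

The density $\psi$ is $C^1$, and $\psi'(z)/\psi(z)=-3z/(1-z^2)$. Consequently,
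$$\frac{\psi'}\psi(z)\quad\text{and}\quad1+z\frac{\psi'}\psi(z)\quad\text{have mean zero and finite variance under }\psi.\tag{B.4}$$

**Lemma B.2.** For $s>200w$, we have $S_s\ge c\|\mathbf u_s-\mathbf u_{s-k}\|$, whatever the values of $\phi_s$ and $\phi_s'$. Moreover,
$$\mathbb E\big[\varrho_s^{-2}\|\mathbf u_s-\mathbf u_{s-k}\|^{-2}\big]\le\frac{Cw}{\lambda^2k^2}.$$

*Proof.* For $i\ge1$ we have $|u_{s,i}-u_{s-k,i}|\le1.24\lambda k<\pi/2$. Also $|\sin(u_{s,i}-u_{s-k,i})|\le|\sin\delta_{s,i}|+|\sin\delta_{s,0}|$. This proves the first claim.

Let $J=\{s-k-\lceil1/a\rceil,\dots,s-1\}$, where $a=1-\beta_1$, so that $|J|\le3w$. Condition on all rotated variables except $\zeta_{j,i}$ with $j\in J$ and $i\ge1$. The three coordinates of $\mathbf u$ are then independent. For any one of them, the displacement from time $s-k$ to time $s$ is $-\lambda\Theta_{s-1}\Psi$, where
$$\Psi=\sum_{j=s-k}^{s-1}\frac{\Theta_j}{\Theta_{s-1}}m_j.$$

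For $j$ in this sum, (B.1) gives $\partial m_j\ge1-1/e$. At step $j$, $\tilde m$ changes by at most $2.2b_j$ and $v$ by at most $0.4b_j$. So $\tilde mN(v)$ changes by at most $3.4b_j$. By (B.2), $|\partial\log(\Theta_j/\Theta_{s-1})|\le0.38$. Therefore
$$\partial\Psi\ge0.8\,k\,(1-1/e-1.1\cdot0.38)\ge k/6.$$

This coordinate's gradients on $J$ are independent translates of $c_0\zeta_{j,i}$. By (B.4), their density $\mathsf p$ satisfies $\mathbb E|\partial\log\mathsf p|\le C\sqrt w$. Lemma B.1 now gives $\mathbb P(|\Psi|<r)\le Cr\sqrt w/k$. Multiplying over the three coordinates,
$$\mathbb P\big(\|\mathbf u_s-\mathbf u_{s-k}\|<r\lambda k/\sqrt w\big)\le Cr^3\qquad\text{for all }r>0.$$
The conditional expectation of $\|\mathbf u_s-\mathbf u_{s-k}\|^{-2}$ is thus at most $Cw/(\lambda k)^2$. Finally, $\varrho_s$ is fixed by the conditioning, and $\mathbb E\varrho_s^{-2}\le C$ because $\mathbf P_s$ has density proportional to $\varrho_s^4$. ∎

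From now on, fix integers $\tau\ge200w$ and $t>2\tau$. Let $J=\{t-\tau,\dots,t-1\}$, and let $\partial$ act on the gradients $(g_s)_{s\in J}$ of the coordinate $y$.

**Lemma B.3.** For $s\le t$ we have $|\partial y_s|\le3\lambda\tau$ and $|\partial(y_s-y_{s-k})|\le3\lambda k$. Moreover, $\mathbb E[-\partial y_t]\ge\lambda\tau/5$.

*Proof.* Steps taken before $J$ have derivative zero. For $s\in J$, (B.1) gives
$$\partial(\Theta_sm_s)=\Theta_s\big(\partial m_s-m_s\tilde m_sN(v_s)\big).$$
This has absolute value at most $3$, which proves the first two bounds. It is also at least $0.9\,\partial m_s-1.53|\tilde m_s|$.

Each $g_j$ is within $0.1$ of an independent sign, so $\mathbb E|\tilde m_s|\le0.1+\sqrt{b_s}\le0.432$. Summing over $J$ and using $\sum_{i\ge1}\beta_1^i\le w$ gives $\mathbb E[-\partial y_t]\ge\lambda(0.23\tau-0.9w)\ge\lambda\tau/5$. ∎

Let $\mathcal B$ consist of the optimizer's seed, all rotated samples before $J$, and $(\mathbf R_s,\mathbf P_s,\zeta_{s,1},\zeta_{s,2},\zeta_{s,3})$ for $s\in J$. It determines the path of $\mathbf u$. Let $\mathsf p(g,o,d)$ be the density of $(g_s,o_s,d_s)_{s\in J}$ given $\mathcal B$.

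**Lemma B.4.** For almost every $\mathcal B$ and each fixed $(o,d)$, the function $\mathsf p$ is $C^1$ and compactly supported in $g$. The score $H=\partial\log\mathsf p$ satisfies
$$\mathbb EH^2\le C\tau(w+\lambda^2\tau^2).$$
For a one-gradient optimizer, the density of $(g,o)$ has the same properties, with $w$ replaced by $1$ in this bound.

*Proof.* Fixing $(o,d)$ fixes every $x_s$ and $x_s'$, so no regularity of the optimizer is needed. By (B.3), $\mathsf p$ is a product of $3\tau$ factors
$$\frac1\varsigma\,\psi\Big(\frac{\omega-\mu}\varsigma\Big).$$
Here $\omega$ is one of $g_s,o_s,d_s$, and the location $\mu$ and scale $\varsigma$ depend on $\mathcal B$ and on earlier times. The product vanishes unless $|g_s-R_{s,0}|\le0.1$ for all $s\in J$. Near this box each $y_s$ is smooth in $g$, and $S_s$ is bounded away from zero by Lemma B.2. This proves the regularity claim.

With $z=(\omega-\mu)/\varsigma$, a factor contributes to $H$ the term
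$$\frac{\partial(\omega-\mu)}\varsigma\,\frac{\psi'}\psi(z)-\frac{\partial\varsigma}\varsigma\Big(1+z\frac{\psi'}\psi(z)\Big).$$
The two coefficients are determined by $\mathcal B$ and the past. The three variables $z$ at time $s$ are $\zeta_{s,0},\nu_s,\chi_s$, which are conditionally independent with density $\psi$. By (B.4) the terms are orthogonal, and each has second moment at most
$$C\,\mathbb E\big[\big((\partial(\omega-\mu))^2+(\partial\varsigma)^2\big)/\varsigma^2\big].$$

For $g_s$ and $o_s$, this is at most $C(1+\lambda^2\tau^2)$ by Lemma B.3.

For $d_s$, use $|\partial\delta_{s,i}|\le3\lambda k$ and $|\cos2\phi_s'-\cos2\phi_s|\le2|\sin\delta_{s,0}|\le2S_s$. These give
$$|\partial\mu|\le C(\lambda k+\lambda\tau S_s),\qquad|\partial\varsigma|\le C\lambda k,\qquad\varsigma=c_0\varrho_sS_s.$$
By Lemma B.2, the second moment is at most
$$C\,\mathbb E\big[\varrho_s^{-2}(\lambda^2k^2S_s^{-2}+\lambda^2\tau^2)\big]\le C(w+\lambda^2\tau^2).$$
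Summing over $s\in J$ proves the bound. For a one-gradient optimizer the factors for $d_s$ are absent. ∎

*Proof of Theorem 4.6(a).* Take $\tau=\lceil200\sqrt w/\lambda\rceil$, or $\tau=\lceil200/\lambda\rceil$ for a one-gradient optimizer. In both cases $200w\le\tau\le T/4$. Lemma B.4 gives $\mathbb E|H|\le C_1\lambda\tau^{3/2}$ for a universal $C_1\ge1$.

Let $\ell=|\sin2\phi_t|$, $\Psi=\frac14\sin4\phi_t$ and $r=1/(10C_1\sqrt\tau)$. Since $x_t$ is fixed by $\mathcal B$ and the observations, $\partial\Psi=-\cos(4\phi_t)\,\partial y_t$. Apply Lemma B.1 in $g$, then integrate over the observations and $\mathcal B$:
$$\mathbb E\big[\mathbf 1\{|\Psi|<r\}\cos(4\phi_t)(-\partial y_t)\big]\le r\,\mathbb E|H|\le\lambda\tau/10.$$
Because $\cos4\phi_t=1-2\ell^2$ and $|\Psi|\le\ell/2$,
$$0\le1-\mathbf 1\{|\Psi|<r\}\cos4\phi_t\le2\ell/r.$$
Combining these with Lemma B.3,
$$\frac{\lambda\tau}5\le\mathbb E[-\partial y_t]\le\frac{\lambda\tau}{10}+\frac{6\lambda\tau}r\,\mathbb E\ell.$$
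Hence $\mathbb E\ell\ge r/60$. In the original variables, $|\nabla_XF(\mathbf W_t)|=\sigma_0c_0\ell$. The bound holds for every $t>2\tau$, and so for at least half of the iterations. Thus $e_X\ge c\sigma/\sqrt\tau$, which gives both claims. ∎

*Proof of Theorem 4.6(b).* Take the sample functions $(x,\mathbf y)\mapsto f(0,\mathbf y,\xi)$. Whatever the matrix optimizer does, the companion moves as it would on the first problem under the one-gradient optimizer $x_t\equiv0$. On the first problem the partial derivatives of $F$ in $x$ and $y$ have equal absolute values. Part (a) therefore gives $e_y\ge c\sigma\sqrt\lambda$. ∎

*Proof of Theorem 4.6(c).* We return to the original variables and use only the coordinate $y$, started at $0$. Let
$$\mu=\tfrac1{30}\min\big\{\sigma,\sqrt{\Delta/(\bar hT)}\big\},\qquad D=\frac\Delta{2\mu},\qquad\Phi'(y)=\min\{\mu,\ (\mu+L(y+D))_+\}.$$
Take $f=\Phi(y)+\sigma_0Ry$ with a uniform sign $R$. The initial gap is $\mu D+\mu^2/(2L)\le\Delta$, so the problem belongs to $\mathcal P$.

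The companion's step is $-\bar h\Theta_sm_s$, where $\Theta_s$ lies between $1$ and $\sigma_0/\sqrt{v_s}$. Also $|\sqrt{v_s}-\sigma_0|\le\mu\le\sigma_0/10$. If $m_s^0$ denotes the momentum of the sequence $\sigma_0R_s$, it follows that $|\Theta_sm_s-m_s^0|\le3\mu$.

The sum $\sum_{s<t}m_s^0$ is a combination of independent signs with coefficients in $[0,\sigma_0]$. Hence $\mathbb E|y_t|\le3\bar h\mu T+\bar h\sigma_0\sqrt T$. Since $\bar h\sigma^2\le\sigma^2/L\le\Delta$, Markov's inequality gives
$$\mathbb P(|y_t|>D)\le\frac6{900}+\frac2{90}<\frac12.$$
On $[-D,D]$ the gradient equals $\mu$, so $e_y\ge\mu/2$. ∎

## C Proof of Corollary 4.7

(i) Note that $1/T\le q\le1$ and $w^{3/2}\le\sqrt T$. We distinguish three cases.

*Case 1: $\lambda T<10^3\sqrt w$.* Since $T\ge10^6$, this forces $\lambda<1/w$, so $\lambda=L\bar h$. Theorem 4.6(c) gives
$$\delta_y\ge c\min\{1,\sqrt{q/\lambda}\}\ge cw^{-1/4}\ge cq^{1/12}.$$
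Then $\delta_X\delta_y\ge cq^{5/12}\ge cq^{1/2}$, and both inequalities hold.

*Case 2: $\lambda T\ge10^3\sqrt w$ and $\lambda\ge\sqrt q$.* Parts (a) and (b) of Theorem 4.6 give (4.2) directly.

*Case 3: $\lambda T\ge10^3\sqrt w$ and $\lambda<\sqrt q$.* Since $\sqrt q\le1/w$, again $\lambda=L\bar h$. Part (c) gives $\delta_y\ge c\min\{1,\sqrt{q/\lambda}\}\ge cq^{1/4}$. If $\lambda\ge q$, multiplying by the bound in part (a) gives $\delta_X\delta_y\ge cq^{1/2}w^{-1/4}$. If $\lambda<q$, then $\delta_y\ge c$ and $\delta_X\delta_y\ge cq^{1/3}$.

The factor $w^{-1/4}$ in (4.2) comes only from part (a), so it is absent for one-gradient optimizers.

(ii) Choose $Lh=\max\{q/\delta_y^2,\ q^{2/3}\sqrt w\}$. This lies in the range allowed by Theorem 4.4. It satisfies $Lh/\sqrt w\le\delta_X^2$ and $\Delta/(hT)\le\sigma^2\delta_y^2$, so that theorem gives the stated bounds. ∎
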